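# ON THE CONVERSES OF SOME BASIC PRINCIPLES IN VARIATIONAL ANALYSIS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Borwein, Mordukhovich and Shao proved the equivalence of a smooth variational principle, an extremal principle, and a fuzzy sum rule, all with controlled ranks, in Banach spaces whose norm is differentiable with respect to a bornology. We ask whether these necessary conditions are also sufficient for approximate stationarity in such spaces, and find three different answers. The variational principle is always reversible. The sum rule is reversible exactly when bornological and norm convergence agree for dual sequences. The extremal principle is reversible exactly when the dual norm has a uniform Kadec–Klee property relative to the bornology. When this property fails, a transversal pair of sets and a nontransversal one can have asymptotically the same normals of controlled rank. For the Gâteaux and Hadamard bornologies the property is asymptotic uniform smoothness, and for the weak Hadamard bornology it is the absence of copies of $\ell_1$.

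*2020 Mathematics Subject Classification.* Primary 49J52; Secondary 49J53, 46B20.

*Key words and phrases.* Extremal principle, viscosity normals, controlled rank, approximate stationarity, transversality, asymptotic uniform smoothness.

## 1. INTRODUCTION

The extremal principle says that two closed sets which can be pushed apart near a common point have almost opposite normals near that point. With Fréchet normals it holds exactly in Asplund spaces [15]. In these spaces it also has a converse. By Kruger's *extended extremal principle* [13], the dual condition is equivalent to approximate stationarity of the sets, that is, to the failure of transversality. Quantitative forms and later developments can be found in [6, 7, 14].

Weaker bornologies $\beta$ make many more spaces available, including all separable ones. Their normal cones are larger, so it is less clear what the existence of opposite normals says about the sets. Borwein and Ioffe [3] graded $\beta$-normals by their *rank*, the Lipschitz modulus of a smooth supporting function. Borwein, Mordukhovich and Shao [4] then proved an extremal principle in which the rank of each normal is arbitrarily close to its norm. They showed that it is equivalent to a form of the Borwein–Preiss variational principle [5] and to a fuzzy sum rule with controlled ranks. Equivalences without rank control are due to Zhu [18].

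This raises a question that does not seem to have been considered: *does control of the rank restore the converse?* We answer it for every bornology $\beta$ and every Banach space with a $\beta$-differentiable norm. Call a principle *reversible* if its conclusion characterizes the corresponding notion of approximate stationarity (Definitions 2.3 and 3.3). For the classical bornologies, reversibility holds in exactly the following cases.

| Bornology | Variational principle | Extremal principle | Fuzzy sum rule |
|---|---|---|---|
| Fréchet | always | always | always |
| weak Hadamard | always | $X\not\supset\ell_1$ | $X\not\supset\ell_1$ |
| Gâteaux, Hadamard | always | $X$ asymptotically uniformly smooth | $\dim X<\infty$ |

The first row belongs to the known Fréchet theory, and the first column is elementary. Our main result is the rest of the middle column. The rank is essential there: without it, the Gâteaux extremal principle is reversible only in finite dimensions.

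We prove two further facts. First, if the extremal principle is irreversible, then approximate stationarity is not determined at all by the nearby normals of bounded rank, taken up to vanishing errors. Second, we estimate from both sides how transversal two sets can be when they satisfy the dual condition with a given tolerance.

The sufficiency part uses an idea familiar from differentiability theory: under suitable smoothness, a derivative whose norm is almost the Lipschitz constant is almost a Fréchet derivative; compare [11]. The main work lies in the necessity part. It starts from functions of the form $\sup_n(\langle a_n^*,\cdot\rangle-1/n)$, which Borwein and Fabian [1] used to distinguish bornological derivatives. From these we build two sets that are transversal at all points and scales, although they have opposite normals of almost minimal rank.

Section 2 contains the definitions and this construction. Section 3 treats the three converses for an arbitrary bornology. Section 4 identifies the resulting classes of spaces for the classical bornologies.

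Throughout, $X$ is a real Banach space, $B$ and $B^*$ are the closed unit balls of $X$ and $X^*$, and $B_r(x):=x+rB$. Functions take values in $(-\infty,\infty]$, and l.s.c. means lower semicontinuous. The index $i$ ranges over $\{1,2\}$, and we put $\sigma_1:=1$, $\sigma_2:=-1$.

## 2. NORMALS OF CONTROLLED RANK AND TRANSVERSAL SYSTEMS

A *bornology* $\beta$ is an upward directed cover of $X$ by bounded symmetric sets that is stable under positive dilations. We write $X^*_\beta$ for $X^*$ with the topology of uniform convergence on the members of $\beta$. Convergence in $X_\beta^*$ implies weak-star convergence. The finite, compact, weakly compact, and bounded symmetric sets form the Gâteaux, Hadamard, weak Hadamard, and Fréchet bornologies, respectively.

A function $g$ is *$\beta$-differentiable* at $x$ if it has a Gâteaux derivative $\nabla g(x)\in X^*$ and its difference quotients converge uniformly on each member of $\beta$. It is *$\beta$-smooth* on an open set if it is $\beta$-differentiable there and $\nabla g$ is continuous into $X^*_\beta$. A *$\beta$-differentiable norm* is one that is $\beta$-differentiable off the origin. By convexity it is then $\beta$-smooth there. Ranks always refer to the given norm of $X$.

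**2.1. Definition** ([4], after [3]). Let $\lambda>0$. For $x\in\Omega\subset X$, the set $N^\lambda_\beta(x;\Omega)$ of *$\beta$-normals of rank $\lambda$* consists of the derivatives $\nabla g(x)$, where $g$ is $\beta$-smooth and $\lambda$-Lipschitz near $x$, $g(x)=0$, and $g\le0$ on $\Omega$ near $x$.

For a function $\varphi$ finite at $x$, the set $\partial_\beta^\lambda\varphi(x)$ consists of the derivatives $\nabla g(x)$, where $g$ is $\beta$-smooth and $\lambda$-Lipschitz near $x$ and $\varphi-g$ has a local minimum at $x$.

The set $N^1_\beta(x;\Omega)$ is convex, contains $0$, and lies in $B^*$. Moreover, $N^\lambda_\beta=\lambda N^1_\beta$. The full normal cone is $N_\beta:=\bigcup_{\lambda>0}N_\beta^\lambda$.

A point $\bar x\in\Omega_1\cap\Omega_2$ is *locally extremal* if it has a neighborhood $U$ such that $(\Omega_1+b)\cap\Omega_2\cap U=\emptyset$ for some vectors $b$ of arbitrarily small norm. The three principles are as follows.

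**2.2. Theorem** ([4, Theorem 3.1]). *Let the norm of $X$ be $\beta$-differentiable.*

(i) *Let $f$ be l.s.c. and bounded below, let $f(\bar x)<\inf f+\varepsilon$, and let $\gamma>0$. Then there are $x_0$ with $\|x_0-\bar x\|<\gamma$ and $f(x_0)<\inf f+\varepsilon$, and a function $g$ that is $\beta$-smooth and $(\varepsilon/\gamma)$-Lipschitz near $x_0$, such that $f+g$ has a local minimum at $x_0$.*

(ii) *Let $\bar x$ be locally extremal for closed sets $\Omega_1,\Omega_2$. Then for all $\varepsilon>0$ and $\lambda>1$ there are $x_i\in\Omega_i\cap B_\varepsilon(\bar x)$ and a unit functional $x^*$ with $\sigma_ix^*\in N_\beta^\lambda(x_i;\Omega_i)+\varepsilon B^*$.*

(iii) *Let $\varphi_1,\varphi_2$ be l.s.c. and finite at $\bar x$, let $\varphi_1$ be $l$-Lipschitz near $\bar x$, and let $\varphi_1+\varphi_2$ have a local minimum at $\bar x$. Then*

> (F) *for all $\varepsilon>0$ and $\lambda>l$ there are $x_i\in B_\varepsilon(\bar x)$ with $|\varphi_i(x_i)-\varphi_i(\bar x)|\le\varepsilon$ and $0\in\partial_\beta^\lambda\varphi_1(x_1)+\partial_\beta^\lambda\varphi_2(x_2)+\varepsilon B^*$.*

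Part (i) of the next definition is standard; see [6] and [14, Definition 3.1(iii)].

**2.3. Definition.** Let all the sets below be closed and contain $\bar x$.

(i) The constant $\operatorname{tr}(\Omega_1,\Omega_2;\bar x)$ is the supremum of all $\alpha\ge0$ for which some $\delta>0$ has the following property: whenever $0<r<\delta$, $x_i\in\Omega_i\cap B_\delta(\bar x)$, and $b_i\in\alpha rB$,
$$
\text{there is } w\in rB \text{ with } x_i+b_i+w\in\Omega_i\quad\text{for } i=1,2. \tag{2.1}
$$
The system $\{\Omega_1,\Omega_2\}$ is *transversal* at $\bar x$ if this constant is positive, and *approximately stationary* at $\bar x$ if it is zero.

(ii) Put
$$
\mathcal N_\delta(\Omega):=\bigcup\{N_\beta^1(x;\Omega)\mid x\in\Omega\cap B_\delta(\bar x)\}.
$$
For $0<\xi<1$, the system satisfies $(E_\xi)$ at $\bar x$ if for every $\delta>0$ there is a unit functional $x^*$ with
$$
\sigma_ix^*\in\mathcal N_\delta(\Omega_i)+\xi B^*\quad\text{for } i=1,2.
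$$
It satisfies the *Euler condition* if $(E_\xi)$ holds for all $\xi\in(0,1)$.

(iii) Sets $\Omega$ and $\Omega'$ are *normally equivalent* at $\bar x$ if the Hausdorff distance between $\mathcal N_\delta(\Omega)$ and $\mathcal N_\delta(\Omega')$, measured in the dual norm, tends to $0$ as $\delta\downarrow0$.

For $\lambda>1$ we have $N_\beta^1\subset N_\beta^\lambda\subset N_\beta^1+(\lambda-1)B^*$. Hence the Euler condition is exactly the conclusion of Theorem 2.2(ii).

**2.4. Definition.** For $0<\xi<1$ let
$$
m_\beta(\xi):=\sup\Big\{\limsup_{n\to\infty}\|a_n^*-p^*\|\ \Big|\ a_n^*\in B^*,\ a_n^*\to p^*\text{ in }X_\beta^*,\ \|p^*\|\ge1-\xi\Big\}.
$$
The dual norm is *$\beta$-uniformly Kadec–Klee* if the nondecreasing function $m_\beta$ tends to $0$ as $\xi\downarrow0$.

The two results below need no smoothness of the norm. The first one produces supporting functions.

**2.5. Lemma.** *Let $a_n^*\in B^*$ and $a_n^*\to p^*$ in $X_\beta^*$. Then there is a convex, $1$-Lipschitz, $\beta$-smooth function $h$ on $X$ such that*
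$$
h(0)=0,\qquad\nabla h(0)=p^*,\qquad h(x)\ge\langle a_n^*,x\rangle-1/n\quad\text{for all } x \text{ and } n.
$$

**Proof.** The set $T:=\{t\in[0,1]^{\mathbb N}\mid\sum t_n\le1\}$ is convex, and it is compact and metrizable in the product topology. Define
$$
Q(t):=p^*+\sum_nt_n(a_n^*-p^*)\in B^*.
$$
Since $a_n^*-p^*\to0$ uniformly on each member of $\beta$, the map $Q:T\to X_\beta^*$ is continuous. Put
$$
h(x):=\max_{t\in T}\Big(\langle Q(t),x\rangle-\sum_n t_n^2/n\Big).
$$
This function is convex and $1$-Lipschitz. The expression being maximized is jointly continuous and strictly concave in $t$. Therefore the maximizer $t(x)$ is unique and depends continuously on $x$.

The functional $Q(t(x))$ is a subgradient of $h$ at $x$. Thus, for $s>0$,
$$
0\le\frac{h(x+sv)-h(x)}s-\langle Q(t(x)),v\rangle\le\langle Q(t(x+sv))-Q(t(x)),v\rangle .
$$
As $s\downarrow0$, the right side tends to $0$ uniformly for $v$ in any member of $\beta$. So $h$ is $\beta$-smooth with $\nabla h(x)=Q(t(x))$. Since $t(0)=0$, we get $h(0)=0$ and $\nabla h(0)=p^*$. Taking for $t$ the $n$th unit vector gives the inequality. $\square$

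**2.6. Theorem.** *Let $\xi_k\in(0,1)$ and $0<d<m_\beta(\xi_k)$ for all $k\in\mathbb N$. Then there are closed sets $\Omega_i'\subset\Omega_i$ containing $0$, points $z_k\in\Omega_1\cap\Omega_2$ tending to $0$, and functionals $p_k^*$ with $1-\xi_k\le\|p_k^*\|\le1$, such that:*

(a) *$-\sigma_ip_k^*\in N_\beta^1(z_k;\Omega_i)$ for all $i$ and $k$;*

(b) *$\operatorname{tr}(\Omega_1,\Omega_2;0)\ge d/240$;*

(c) *$\operatorname{tr}(\Omega_1',\Omega_2';0)=0$;*

(d) *if $\xi_k\to0$, then $\Omega_i$ and $\Omega_i'$ are normally equivalent at $0$.*

**Proof.** Note that $d<2$ and that $X$ is infinite dimensional. Put $\alpha:=d/240$. We obtain each $\Omega_i$ by removing small convex holes from $X$. The holes of the two sets are cut out by two separated families of functionals.

*Step 1: the two families.* For each $k$ there are unit functionals $a_{kn}^*$, converging in $X_\beta^*$ as $n\to\infty$ to some $p_k^*$, such that
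$$
1-\xi_k\le\|p_k^*\|\le1\quad\text{and}\quad\|a_{kn}^*-p_k^*\|>d\quad\text{for all }n.
$$
Indeed, take a sequence from Definition 2.4 whose distances to its limit converge to a number greater than $d$ and whose norms converge to some $c\in(0,1]$. Normalizing its terms divides both the limit and that number by $c$.

By weak-star lower semicontinuity of the norm, $\liminf_j\|a_{kn}^*-a_{kj}^*\|>d$ for each $n$. After passing to subsequences, the terms of each sequence are at mutual distances greater than $d$. A ball of radius $d/2$ then contains at most one term of each sequence.

Now run through the indices $k$, visiting each infinitely often. At each visit select a later term of the $k$th sequence at distance greater than $d/2$ from all the terms selected so far. After relabeling, the entire double family $\{a_{kn}^*\}$ has mutual distances greater than $d/2$.

Extend this family to a maximal subset $M$ of the dual unit sphere with mutual distances at least $d/4$. The sphere is connected, so each $a^*\in M$ has a companion $\tilde a^*$ on the sphere with $\|a^*-\tilde a^*\|=d/12$. Put one member of each pair $\{a^*,\tilde a^*\}$ into a set $A_1$ and the other into a set $A_2$. Do this so that $a_{kn}^*\in A_1$ for odd $n$ and $a_{kn}^*\in A_2$ for even $n$. Then $\operatorname{dist}(A_1,A_2)\ge d/12$. Every unit functional is within $d/4+d/12<2/3$ of each $A_i$, and hence
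$$
\sup_{a^*\in A_i}\langle a^*,x\rangle\ge\|x\|/3\quad\text{for all }x\in X. \tag{2.2}
$$

For $a_i^*\in A_i$ and $t\in[0,1]$, the triangle inequality gives
$$
\|ta_1^*-(1-t)a_2^*\|\ge\max\{|2t-1|,\ d/24-|2t-1|\}\ge d/48.
$$
By the minimax theorem, $\sup_{v\in B}\min_i\sigma_i\langle a_i^*,v\rangle\ge d/48>4\alpha$. Consequently,
$$
\text{for any } a_1^*\in A_1,\ a_2^*\in A_2 \text{ there is a unit vector } v \text{ with } \sigma_i\langle a_i^*,v\rangle\ge4\alpha,\ \ i=1,2. \tag{2.3}
$$

*Step 2: the sets $\Omega_i$.* For fixed $k$ put $c_k(a_{kn}^*):=1/n$, and put $c_k(a^*):=1$ for all other $a^*\in A_1\cup A_2$. Define
$$
G_{ik}(x):=\sup_{a^*\in A_i}\big(\langle a^*,x\rangle-c_k(a^*)\big),\qquad U_{ik}:=\{x\mid G_{ik}(x)<0\}.
$$
The function $G_{ik}$ is convex and $1$-Lipschitz, and $G_{ik}(0)=0$. By (2.2), the open set $U_{ik}$ lies in $3B$.

This set is nonempty. To see this, take a unit vector $v$ with $\langle p_k^*,v\rangle<0$, and take $N\ge1$ such that $\langle a_{kn}^*,v\rangle\le\langle p_k^*,v\rangle/2$ for $n>N$. Then $G_{ik}(tv)<0$ for $0<t<1/N$.

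Fix a unit vector $e$, and set
$$
z_k:=2^{-k}e,\quad\rho_k:=2^{-k}/300,\quad H_{ik}:=z_k+\sigma_i\rho_kU_{ik},\quad\Omega_i:=X\setminus\bigcup_kH_{ik}.
$$
The hole $H_{ik}$ lies in $D_k:=B_{3\rho_k}(z_k)$. These balls are pairwise disjoint and miss the origin. Thus $\Omega_i$ is closed and contains $0$ and all the $z_k$.

*Step 3: proof of* (a). Let $h_k$ be given by Lemma 2.5 for the sequence $(a_{kn}^*)_n$. On $\frac12B$ we have $h_k\ge-\frac12\ge\langle a^*,\cdot\rangle-1$ for every unit $a^*$. Hence $h_k\ge G_{ik}$ on $\frac12B$. The function
$$
g(x):=-\rho_kh_k\big(\sigma_i(x-z_k)/\rho_k\big)
$$
is therefore nonpositive on $\Omega_i$ near $z_k$. It is $1$-Lipschitz and $\beta$-smooth, with $g(z_k)=0$ and $\nabla g(z_k)=-\sigma_ip_k^*$.

*Step 4: proof of* (b). We verify (2.1) for arbitrary $x_i\in\Omega_i$, $r>0$, and $b_i\in\alpha rB$. Call $H_{ik}$ *large* if $\rho_k\ge r/50$, and *small* otherwise.

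At most one large hole of $\Omega_i$ meets $B_{2r}(x_i)$. Indeed, if two did, with indices $j<k$, we would get the contradiction
$$
0.48\cdot2^{-j}\le\operatorname{dist}(D_j,D_k)\le4r\le200\rho_k\le2^{-j}/3 .
$$
If a large hole $H_{ik}$ meets this ball, then $x_i\notin H_{ik}$ provides $a_i^*\in A_i$ with
$$
\sigma_i\langle a_i^*,x_i-z_k\rangle-\rho_kc_k(a_i^*)>-\alpha r .
$$
If none does, take any $a_i^*\in A_i$. In both cases, $x_i+u$ avoids all large holes of $\Omega_i$ whenever
$$
\|u\|\le2r\quad\text{and}\quad\sigma_i\langle a_i^*,u\rangle\ge\alpha r. \tag{2.4}
$$
Choose $v$ by (2.3). For every $t\in[r/2,r]$, the vector $u=b_i+tv$ satisfies (2.4).

It remains to avoid the small holes. Their numbers $\rho_k$ have sum less than $r/25$, and $H_{ik}$ has diameter at most $6\rho_k$. Consider the set of $t$ such that, for at least one $i$, the point $x_i+b_i+tv$ lies in a small hole of $\Omega_i$. Its measure is less than $12r/25<r/2$. So some $t\in[r/2,r]$ lies outside this set, and $w:=tv$ satisfies (2.1).

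*Step 5: the sets $\Omega_i'$ and proof of* (c). We add a truncated copy of each hole. Choose $u_{ik}\in U_{ik}$, and put
$$
W_{ik}:=\{x\in U_{ik}\mid\langle p_k^*,x-u_{ik}\rangle<0\},\qquad z_k':=-2z_k,
$$
$$
\Omega_i':=\Omega_i\setminus\bigcup_k(z_k'+\sigma_i\rho_kW_{ik}).
$$
The new holes lie in the balls $D_k':=B_{3\rho_k}(z_k')$. All the balls $D_k$ and $D_k'$ are pairwise disjoint, miss the origin, and accumulate only there.

Near $x_{ik}:=z_k'+\sigma_i\rho_ku_{ik}$, the set $\Omega_i'$ coincides with the half-space
$$
\{x\mid\sigma_i\langle p_k^*,x-x_{ik}\rangle\ge0\}.
$$
Take any $\alpha'>0$ and a unit vector $v$ with $\langle p_k^*,v\rangle>0$. For small $r$, condition (2.1) for the sets $\Omega_i'$, with $x_i=x_{ik}$ and $b_i=-\sigma_i\alpha'rv$, would force $\sigma_i\langle p_k^*,w\rangle>0$ for both $i$. This is impossible. Since $x_{ik}\to0$, (c) follows.

*Step 6: proof of* (d). Both $\Omega_i$ and $\Omega_i'$ contain the spheres of radii $\frac34 2^{-k}$ about the origin, so their only normal at the origin is $0$. They coincide near every nonzero point outside $\bigcup_kD_k'$. Each $D_k'$ lies in the interior of $\Omega_i$. These facts give $\mathcal N_\delta(\Omega_i)\subset\mathcal N_\delta(\Omega_i')$.

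For the reverse estimate, it suffices to consider $x^*\in N_\beta^1(x;\Omega_i')$ with $x\in\Omega_i'\cap D_k'$ and $\|x\|\le\delta$. Then $D_k\subset\delta B$ and $2^{-k}\le\delta$. There are two cases.

If $\sigma_i\langle p_k^*,x-x_{ik}\rangle<0$, then $\Omega_i'$ near $x$ is a translate of $\Omega_i$ near the point $x-z_k'+z_k\in D_k$. Hence $x^*\in\mathcal N_\delta(\Omega_i)$.

Otherwise $x+u\in\Omega_i'$ for all small $u$ with $\sigma_i\langle p_k^*,u\rangle\ge0$. Then $x^*$ is nonpositive on that half-space, so $x^*=-t\sigma_ip_k^*$ with $0\le t\le1/\|p_k^*\|$. By (a), the segment from $0$ to $-\sigma_ip_k^*$ lies in $\mathcal N_\delta(\Omega_i)$. The distance from $x^*$ to this segment is at most $1-\|p_k^*\|\le\xi_k$.

The Hausdorff distance in question is therefore at most $\sup\{\xi_k\mid2^{-k}\le\delta\}$, which proves (d). $\square$

## 3. MAIN RESULTS

We begin with the converse of the extremal principle.

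**3.1. Theorem.** (i) *Let $X$ be any Banach space and let $0<\xi<1$. Every closed system satisfying $(E_\xi)$ at $\bar x$ obeys*
$$
\operatorname{tr}(\Omega_1,\Omega_2;\bar x)\le\frac{m_\beta(\xi)+\xi}{1-\xi}. \tag{3.1}
$$
*If $m_\beta(\xi)>0$, then some such system has $\operatorname{tr}(\Omega_1,\Omega_2;\bar x)\ge m_\beta(\xi)/250$.*

(ii) *If the norm of $X$ is $\beta$-differentiable, then the following are equivalent:*

(a) *for every pair of closed sets and every common point, the Euler condition is equivalent to approximate stationarity;*

(b) *approximate stationarity of a pair of closed sets at a point is preserved whenever each set is replaced by one normally equivalent to it at that point;*

(c) *the dual norm is $\beta$-uniformly Kadec–Klee.*

**Proof.** (i) Let $\alpha$ and $\delta$ be as in Definition 2.3(i). By $(E_\xi)$ there are $x_i\in\Omega_i\cap B_\delta(\bar x)$ and $y_i^*\in N_\beta^1(x_i;\Omega_i)$ with
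$$
\|y_i^*\|\ge1-\xi,\qquad\|y_1^*+y_2^*\|\le2\xi .
$$
Let $g_i$ be corresponding supporting functions. For every sequence $u_n\to x_i$, the derivatives $\nabla g_i(u_n)$ eventually lie in $B^*$ and converge to $y_i^*$ in $X_\beta^*$. Hence
$$
\limsup_{u\to x_i}\|\nabla g_i(u)-y_i^*\|\le m_\beta(\xi).
$$
Fix $\eta>0$ and unit vectors $v_i$ with $\langle y_i^*,v_i\rangle>1-\xi-\eta$. For all $u$ near $x_i$,
$$
\|\nabla g_i(u)-y_i^*\|<m_\beta(\xi)+\eta,\qquad\langle\nabla g_i(u),v_i\rangle>1-\xi-\eta .
$$
For small $r$, apply (2.1) with $b_i:=\alpha rv_i$. The mean value theorem on the segments $[x_i,x_i+w]$ and $[x_i+w,x_i+w+b_i]$ gives
$$
0\ge g_i(x_i+w+b_i)\ge\langle y_i^*,w\rangle-(m_\beta(\xi)+\eta)r+\alpha r(1-\xi-\eta).
$$
Add the two inequalities, divide by $2r$, and let $\eta\downarrow0$. This yields $\alpha(1-\xi)\le m_\beta(\xi)+\xi$, and (3.1) follows.

For the second assertion, apply Theorem 2.6 with $\xi_k=\xi$ and $d=\frac{24}{25}m_\beta(\xi)$. The functionals $x^*=-p_k^*/\|p_k^*\|$ verify $(E_\xi)$.

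(ii) We first show that approximate stationarity always implies the Euler condition. The argument adapts the proof of Theorem 2.2(ii) in [4].

Fix $0<\alpha<1/12$ and $\delta>0$. There are $r\in(0,\delta/2)$, $x_i\in\Omega_i\cap B_{\delta/2}(\bar x)$, and $b_i\in\alpha rB$ for which (2.1) fails. The function
$$
\Phi(y_1,y_2):=\|(y_1-x_1-b_1)-(y_2-x_2-b_2)\|
$$
is then positive at all points of $\Omega_1\times\Omega_2$ with $\|y_1-x_1\|\le r/2$. Also $\Phi(x_1,x_2)<3\alpha r$.

Equip $X\times X$ with the $\ell_2$-sum norm, which is differentiable for the product bornology. Apply Theorem 2.2(i) to the sum of $\Phi$ and the indicator of $\Omega_1\times\Omega_2$, with $\varepsilon=3\alpha r$ and $\gamma=r/2$. We obtain $y_i\in\Omega_i$ with $\|y_i-x_i\|<r/2$ and a function $\Delta$, smooth and $6\alpha$-Lipschitz near $(y_1,y_2)$, such that $\Phi+\Delta$ has a local minimum on $\Omega_1\times\Omega_2$ at $(y_1,y_2)$.

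Since $\Phi(y_1,y_2)>0$, the function $\Phi$ is smooth near this point. Its derivative there is $(-x^*,x^*)$ for a unit functional $x^*$. Fixing one variable at a time in $-(\Phi+\Delta)$ gives elements of $N_\beta^{1+6\alpha}(y_i;\Omega_i)$ within $6\alpha$ of $\sigma_ix^*$. After division by $1+6\alpha$ they have rank $1$ and are within $12\alpha$ of $\sigma_ix^*$. As $y_i\in B_\delta(\bar x)$, this proves $(E_{12\alpha})$, and hence the Euler condition.

(c)$\Rightarrow$(a). One direction has just been proved. For the other, let $\xi\downarrow0$ in (3.1).

(a)$\Rightarrow$(b). The sets $\mathcal N_\delta(\Omega)$ decrease as $\delta\downarrow0$. So $(E_{\xi/2})$ for one system implies $(E_\xi)$ for any normally equivalent system. Thus the Euler condition is preserved under normal equivalence.

(b)$\Rightarrow$(c). If (c) fails, choose $0<d<\inf_\xi m_\beta(\xi)$ and $\xi_k\downarrow0$. Parts (b)–(d) of Theorem 2.6 then contradict the present condition (b). $\square$

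**3.2. Remark.** Suppose that (c) fails. The opposite normals in Theorem 2.6(a) are taken at the same point, their sum is exactly zero, and their supporting functions are concave. So none of these extra requirements restores the converse. In particular, the concave variant of the extremal principle in [4, Remark 3.4] is irreversible too.

We turn to the other two principles. For pairs of functions we allow two independent base points, as in Definition 2.3(i) and in (F).

**3.3. Definition.** A function $f$ finite at $\bar x$ is *approximately stationary* at $\bar x$ if for every $\varepsilon>0$ there is $x\in B_\varepsilon(\bar x)$ with $|f(x)-f(\bar x)|\le\varepsilon$ such that $f+\varepsilon\|\cdot-x\|$ has a local minimum at $x$.

A pair $\{\varphi_1,\varphi_2\}$ of functions finite at $\bar x$ is *approximately stationary* at $\bar x$ if for every $\varepsilon>0$ there are $x_i\in B_\varepsilon(\bar x)$ with $|\varphi_i(x_i)-\varphi_i(\bar x)|\le\varepsilon$ such that
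$$
u\mapsto\varphi_1(x_1+u)+\varphi_2(x_2+u)+\varepsilon\|u\|
$$
has a local minimum at $0$.

The subdifferential condition in part (i) below is what Theorem 2.2(i) yields at a minimizer $\bar x$.

**3.4. Theorem.** *Let the norm of $X$ be $\beta$-differentiable.*

(i) *An l.s.c. function $f$ finite at $\bar x$ is approximately stationary there if and only if for every $\varepsilon>0$ there is $x\in B_\varepsilon(\bar x)$ with $|f(x)-f(\bar x)|\le\varepsilon$ and $\partial_\beta^\varepsilon f(x)\neq\emptyset$.*

(ii) *The following are equivalent:*

(a) *for all l.s.c. $\varphi_1,\varphi_2$ finite at $\bar x$, with $\varphi_1$ $l$-Lipschitz near $\bar x$, condition* (F) *is equivalent to approximate stationarity of the pair at $\bar x$;*

(b) *the extremal principle without rank control is reversible: a closed system is approximately stationary at $\bar x$ if and only if for every $\varepsilon>0$ there are $x_i\in\Omega_i\cap B_\varepsilon(\bar x)$ and a unit functional $x^*$ with $\sigma_ix^*\in N_\beta(x_i;\Omega_i)+\varepsilon B^*$;*

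(c) *every null sequence in $X_\beta^*$ is norm null.*

**Proof.** (i) If $\partial_\beta^\varepsilon f(x)\ne\emptyset$, then $f+\varepsilon\|\cdot-x\|$ has a local minimum at $x$. For the converse, apply Theorem 2.2(iii) to $\varepsilon\|\cdot-x\|$ and $f$ with $\lambda=2\varepsilon$.

(ii) The "only if" part of (b) always holds, by the proof of Theorem 3.1(ii). We check that approximate stationarity of a pair always implies (F).

Take a small $\varepsilon$ and points $x_i$ as in Definition 3.3, and put $S(u):=\varphi_1(x_1+u)+\varphi_2(x_2+u)$. As in (i), there are $u_0\in\varepsilon B$ with $|S(u_0)-S(0)|\le\varepsilon$ and a function $g$, $\beta$-smooth and $2\varepsilon$-Lipschitz near $u_0$, such that $S-g$ has a local minimum at $u_0$.

Apply Theorem 2.2(iii) near $u_0$ to $\varphi_1(x_1+\cdot)-g$ and $\varphi_2(x_2+\cdot)$, with $\lambda=l+3\varepsilon$. Add $g$ to the first supporting function. This gives subgradients of $\varphi_1$ and $\varphi_2$ of rank $l+5\varepsilon$ whose sum has norm at most $3\varepsilon$. As $\varepsilon\downarrow0$, their base points tend to $\bar x$. The corresponding values tend to $\varphi_i(\bar x)$, by the bound on $|S(u_0)-S(0)|$ and the continuity of $\varphi_1$. Thus (F) holds.

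Assume (c). Then the derivative of every $\beta$-smooth function is norm continuous. So subgradients $x_i^*$ supplied by (F) satisfy
$$
\varphi_i(x_i+u)\ge\varphi_i(x_i)+\langle x_i^*,u\rangle-\varepsilon\|u\|
$$
for small $u$. Adding these inequalities gives approximate stationarity, which proves (a). Norm continuity also shows that every $\beta$-normal $y^*$ has every rank greater than $\|y^*\|$. The dual condition in (b) therefore implies the Euler condition. Since $m_\beta\equiv0$, Theorem 3.1 gives (b).

Now assume that (c) fails. Then some sequence of unit functionals $a_n^*$ tends to $0$ in $X_\beta^*$. For a unit functional $x^*$, the sequence $(x^*+a_n^*)/2$ shows that $m_\beta(1/2)\ge1/2$. Theorem 2.6 with $\xi_k=1/2$ and $d=1/4$ gives a transversal system with nonzero opposite normals at points $z_k\to0$. So (b) fails.

To refute (a), pass to a subsequence with $\|a_n^*-a_j^*\|>1/2$ for $n\neq j$, and define
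$$
\varphi_1(x):=\inf_{n\text{ odd}}\big(1/n-\langle a_n^*,x\rangle\big),\qquad
\varphi_2(x):=\inf_{j\text{ even}}\big(1/j+\langle a_j^*,x\rangle\big).
$$
These functions are $1$-Lipschitz and vanish at $0$. With $h$ from Lemma 2.5 we have $\varphi_i(x)\ge-h(\sigma_ix)$. Hence $0\in\partial_\beta^1\varphi_i(0)$, and (F) holds at $0$ with $l=1$.

Given any $x_1,x_2$ and $r>0$, choose $n$ and $j$ that attain the infima at $x_1$ and $x_2$ to within $r/16$. Choose a unit vector $v$ with $\langle a_n^*-a_j^*,v\rangle>1/2$. Then
$$
\varphi_1(x_1+rv)+\varphi_2(x_2+rv)\le\varphi_1(x_1)+\varphi_2(x_2)-3r/8 .
$$
So the pair is not approximately stationary. $\square$

## 4. SOME APPLICATIONS

We now translate these criteria into the geometry of $X$. The modulus of asymptotic uniform smoothness, which goes back to Milman (see [11]), is
$$
\bar\rho(t):=\sup_{\|x\|=1}\ \inf_Y\ \sup_{y\in B\cap Y}\|x+ty\|-1,
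$$
where $Y$ runs over the closed subspaces of finite codimension. The space is *asymptotically uniformly smooth* if $\bar\rho(t)/t\to0$ as $t\downarrow0$.

The duality between this property and the weak-star uniform Kadec–Klee property is well known; see [9] for separable spaces. Since $m_\beta$ involves only sequences, we include an argument that needs no separability. It uses the theorem of Hagler and Sullivan [10] that $B^*$ is weak-star sequentially compact when $X$ has a Gâteaux differentiable norm.

**4.1. Theorem.** *Let the norm of $X$ be Gâteaux differentiable, and let $\beta$ be the Gâteaux or Hadamard bornology. The extremal principle with controlled rank is reversible if and only if $X$ is asymptotically uniformly smooth. The fuzzy sum rule, and the extremal principle without rank control, are each reversible if and only if $\dim X<\infty$.*

**Proof.** The norm is Lipschitz, so it is also Hadamard differentiable. For both bornologies, the convergent sequences in $X_\beta^*$ are the weak-star convergent ones. By the Josefson–Nissenzweig theorem [8], the dual of every infinite dimensional Banach space contains a weak-star null sequence of unit vectors. Thus the second assertion follows from Theorem 3.4.

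By Theorem 3.1, the first assertion follows from the estimates
$$
m_\beta(\xi)\le\frac{2(\bar\rho(t)+3\xi)}t,\qquad\frac{\bar\rho(t)}{2t}\le m_\beta(t)\qquad(0<\xi,t<1). \tag{4.1}
$$

Let $a_n^*$ and $p^*$ be as in Definition 2.4. Choose a unit vector $x$ with $\langle p^*,x\rangle>1-2\xi$. Then choose $Y$ such that $\|x+ty\|\le1+\bar\rho(t)+\xi$ on $B\cap Y$. For large $n$, the restriction of $a_n^*$ to $Y$ has norm at most $\theta:=(\bar\rho(t)+3\xi)/t$. By the Hahn–Banach theorem,
$$
a_n^*=b_n^*+c_n^*\quad\text{with}\quad\|b_n^*\|\le\theta,\quad c_n^*\in Y^\perp .
$$
Since $Y^\perp$ is finite dimensional, every subsequence has a further subsequence along which $c_n^*$ converges in norm to some $c^*$. Along it, $b_n^*\to p^*-c^*$ weak-star, so $\|p^*-c^*\|\le\theta$. Hence $\limsup_n\|a_n^*-p^*\|\le2\theta$. This is the first estimate.

For the second, let $0<c<\bar\rho(t)/t$. There is a unit vector $x$ such that every $Y$ contains some $y\in B$ with $\|x+ty\|>1+ct$. Inductively choose $y_n\in B$ annihilated by $a_1^*,\dots,a_{n-1}^*$, and a unit functional $a_n^*$, so that $\langle a_n^*,x+ty_n\rangle>1+ct$. Then
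$$
\langle a_n^*,y_n\rangle>c,\qquad\langle a_n^*,x\rangle>1-t,\qquad\|a_n^*-a_j^*\|>c\quad(j<n).
$$
A subsequence converges weak-star to some $p^*$ with $\|p^*\|\ge1-t$. Along it, $\limsup\|a_n^*-p^*\|\ge c/2$. This completes the proof of (4.1). $\square$

Knaust, Odell and Schlumprecht [12] showed that a separable Banach space has an equivalent asymptotically uniformly smooth norm exactly when its Szlenk index is at most $\omega$; see also [9].

**4.2. Corollary.** *A separable Banach space has an equivalent Gâteaux differentiable norm for which the Gâteaux extremal principle with controlled rank is reversible if and only if its Szlenk index is at most $\omega$.*

**Proof.** Necessity follows from Theorem 4.1. For sufficiency, start with an asymptotically uniformly smooth norm. The first estimate in (4.1) needs no differentiability, so $m_\beta(\xi)\to0$ for this norm. Take $(e_n)$ dense in $B$, and put
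$$
|x^*|:=\|x^*\|+\Big(\sum_n2^{-n}\langle x^*,e_n\rangle^2\Big)^{1/2}. \tag{4.2}
$$
This is an equivalent, strictly convex dual norm. Its predual norm is therefore Gâteaux differentiable.

Let $|a_n^*|\le1$, let $a_n^*\to p^*$ weak-star, and let $|p^*|\ge1-\xi$ with $\xi<1/4$. The added term in (4.2) is weak-star continuous on bounded sets and is at most $\|x^*\|$. Hence
$$
\limsup_n\|a_n^*\|\le\|p^*\|+\xi,\qquad\|p^*\|\ge(1-\xi)/2 .
$$
Dividing the sequence by $\|p^*\|+2\xi$, we get
$$
\limsup_n|a_n^*-p^*|=\limsup_n\|a_n^*-p^*\|\le3m_\beta(4\xi).
$$
So the new dual norm is $\beta$-uniformly Kadec–Klee, and Theorem 3.1 applies. $\square$

**4.3. Remark.** Let $\beta$ be the Gâteaux bornology.

(a) There are separable reflexive spaces of Szlenk index greater than $\omega$ [17]. In such a space the Fréchet extremal principle is reversible. The Gâteaux principle with controlled rank is irreversible there for every equivalent Gâteaux differentiable norm.

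(b) Reversibility depends on the norm, even on $\ell_2$. It holds for the Hilbert norm. Now apply (4.2) to the dual norm $\max\{\|x^*\|_2,2|x^*(1)|\}$. The coordinate functionals then satisfy $|e_1^*+e_n^*|\to|e_1^*|$ and $|e_n^*|\ge1$. So reversibility fails for the resulting Gâteaux differentiable norm.

(c) Let $X=\ell_p$ with $1<p<\infty$, and let $q$ be the conjugate exponent. If $a_n^*\to x^*$ weakly in $\ell_q$, then $\|a_n^*\|^q-\|a_n^*-x^*\|^q\to\|x^*\|^q$. It follows that $m_\beta(\xi)=(1-(1-\xi)^q)^{1/q}$. By Theorem 3.1(i), the supremum of the transversality constants of systems satisfying $(E_\xi)$ has exact order $\xi^{1/q}$ as $\xi\downarrow0$. For the Fréchet bornology it is $O(\xi)$.

For the weak Hadamard bornology the answer does not depend on the norm. We use Ørno's theorem [16] (see also [1]): $X$ contains no isomorphic copy of $\ell_1$ if and only if every sequence in $X^*$ that tends to zero uniformly on weakly compact sets is norm null.

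**4.4. Theorem.** *Let $\beta$ be the weak Hadamard bornology, and let the norm of $X$ be $\beta$-differentiable. The extremal principle, with or without rank control, and the fuzzy sum rule are each reversible if and only if $X$ contains no isomorphic copy of $\ell_1$.*

**Proof.** In view of Ørno's theorem and Theorems 3.1 and 3.4, it remains to show that $\inf_\xi m_\beta(\xi)>0$ when $X$ contains $\ell_1$.

Let $(e_n)$ be unit vectors equivalent to the usual basis of $\ell_1$, and let $(r_n)$ be the Rademacher functions. Since $L^\infty[0,1]$ is injective, there is a bounded operator $T:X\to L^\infty[0,1]$ with $Te_n=r_n$. For a finite set $I\subset\mathbb N$ define
$$
R_I:=\prod_{j\in I}(1+r_j),\qquad\langle x_I^*,x\rangle:=\int_0^1R_I\cdot Tx .
$$
Each $R_I$ is nonnegative with integral $1$, and $\langle x_{\{1\}}^*,e_1\rangle=1$. Thus $c:=\sup_I\|x_I^*\|$ satisfies $1\le c\le\|T\|$.

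Fix $I$. For $n\notin I$ we have $R_{I\cup\{n\}}-R_I=R_Ir_n$, so
$$
\|x_{I\cup\{n\}}^*-x_I^*\|\ge\int_0^1R_Ir_n^2=1 .
$$
The sequence $R_Ir_n$ is weakly null in $L^1$. By the Dunford–Pettis property of $L^1$, it tends to zero uniformly on weakly compact subsets of $L^\infty$. These include $T(V)$ for every weakly compact $V\subset X$. Hence $x_{I\cup\{n\}}^*\to x_I^*$ in $X_\beta^*$.

Given $\xi$, choose $I$ with $\|x_I^*\|\ge(1-\xi)c$ and divide the sequence by $c$. This gives $m_\beta(\xi)\ge1/c$. $\square$

In particular, $L^1[0,1]$ has equivalent weak Hadamard differentiable norms [2], and Theorem 2.2 holds for each of them. For none of these norms is the weak Hadamard extremal principle or fuzzy sum rule reversible.
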